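# On asymptotically nonexpansive mappings in Hilbert space whose rate survives every bi-Lipschitz change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for an asymptotically nonexpansive mapping $S$ usually restrict the speed at which the Lipschitz constants of $S^n$ approach 1. We ask whether this speed can be increased by a change of variables, that is, by embedding the domain in another Hilbert space. Let $\omega$ be a positive convex function tending to zero. We construct a self-mapping of a compact convex subset of $\ell_2$ with $\log\operatorname{Lip}(S^n)=\omega(n)$ such that, after any bi-Lipschitz change of variables and for any $K>1$, this quantity exceeds $\omega(Kn)/K$ for all large $n$. For a polynomial rate, not even the leading constant can be lowered. We also give a planar mapping for which distortion $D$ cannot achieve less than $\omega(D^2n)/D^2$, and an upper bound of the same form for any single power. A mapping of the unit ball of $\ell_2$ obeys the lower bound $\omega(Kn)/K$ under every uniform embedding, with $K$ depending on the embedding. In contrast, on a bounded closed convex subset of a separable Hilbert space, a topological embedding always makes $S$ nonexpansive.

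**MSC:** 47H09; 47H10; 46B85

**Keywords:** Asymptotically nonexpansive mapping; Bi-Lipschitz conjugacy; Uniform embedding; Distortion

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, bounded, closed and convex, and $\operatorname{Lip}F$ is the least Lipschitz constant of a mapping $F$. Following Goebel and Kirk [2], we call $S:C\to C$ asymptotically nonexpansive if
$$\operatorname{Lip}(S^n)\le 1+\theta_n,\qquad 0\le\theta_n\to0. \tag{1.1}$$
Iterative methods generally need more than (1.1). Schu [3] assumed that $\sum\theta_n<\infty$. Ceng, Yao and Shehu [1] studied a composite scheme whose last step is
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS^nz_n,$$
and their hypotheses include
$$\theta_n/\alpha_n\to0,\qquad S^nx_n-S^{n+1}x_n\to0. \tag{1.2}$$
Their proof trades a system of variational inequalities for one nonexpansive mapping and a family of pseudocontractions for another. Only $S$ is not reduced in this way. It is treated twice: once under (1.2), and once, when it is nonexpansive, without (1.2). Moreover, the mapping in their example, presented with $\theta_n=(5/6)^n$, is a contraction. This raises the question whether $\{\theta_n\}$ belongs to the mapping or only to the coordinates in which it is written.

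By a *change of variables* we mean an injective mapping $\Phi$ of $C$ into a real Hilbert space. Its range need not be convex. Put
$$r(n)=\log\operatorname{Lip}(S^n),\qquad r_\Phi(n)=\log\operatorname{Lip}(\Phi S^n\Phi^{-1}).$$
How much smaller than $r$ can $r_\Phi$ be?

Some related facts are known. The equivalent metric $\sup_{n\ge0}\|S^nu-S^nv\|$ makes $S$ nonexpansive (see [4]), but it need not come from a Hilbert space. If $S^N$ is nonexpansive, then $\Phi u=(u,Su,\dots,S^{N-1}u)$ makes $S$ nonexpansive, as in [5]. For linear $S$ and $\Phi$, one arrives at Sz.-Nagy's similarity problem. Foguel [6] found a power bounded operator not similar to a contraction, and Kalton and Le Merdy [7] showed that similarity cannot always bring the power bound close to 1. Badea [8] gave an operator whose powers approach those of a contraction in norm, but which is not similar to a contraction. Chalmoukis, Tsikalas and Yakubovich [9] obtained operators not similar to contractions whose Kreiss constants tend to 1 at a logarithmic rate. On the topological side, Janos [10] and Edelstein [11] turned mappings that shrink a compact space to a point into contractions.

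We show that a prescribed rate, however fast, can be an obstruction in its own right. Fix a positive convex function $\omega$ tending to zero. Our main result, Theorem 3.2, gives a mapping in $\ell_2$ with $r(n)=\omega(n)$ such that
$$r_\Phi(n)>\frac{\omega(Kn)}{K}\quad\text{for all large }n \tag{1.3}$$
for every bi-Lipschitz $\Phi$ and every $K>1$. Theorem 3.1 quantifies what can be gained at a single power, and its lower bound holds already in the plane. Theorem 3.3 treats uniform embeddings. Theorem 3.4 shows that the rate disappears under topological embeddings in separable spaces, and under bi-Lipschitz ones on the line.

The iteration of the quadrilateral inequality is borrowed from the theory of diamond graphs [12, 13], and averaging over simplices goes back to Enflo [14]. The use of two opposite tilts resembles examples of matrices with no common quadratic Lyapunov function [15]. The new device is a nesting of time scales, in which each scale forces $\Phi$ to stretch the direction used by the next.

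## 2 Preliminaries

A pseudometric is *Hilbertian* if it has the form $\rho(u,v)=\|\Phi u-\Phi v\|$ with $\Phi$ taking values in a Hilbert space. The *distortion* of a bi-Lipschitz $\Phi$ is $D=\operatorname{Lip}\Phi\cdot\operatorname{Lip}\Phi^{-1}$. We always scale such a $\Phi$ so that
$$\|u-v\|\le\rho(u,v)\le D\|u-v\|.$$
A *uniform embedding* is a change of variables for which $\Phi$ and $\Phi^{-1}$ are uniformly continuous. We write $e_i$ for coordinate vectors.

**Proposition 2.1** ([16]) *A pointwise limit of Hilbertian pseudometrics is Hilbertian. For $0<s\le1$, the metric $\|u-v\|^s$ on $H$ is Hilbertian.*

The next lemma follows by expanding the squares.

**Lemma 2.1** *In a Hilbert space, the squared sides of a quadrilateral add up to at least the sum of its squared diagonals. Also,*
$$\|A-B'\|^2+\|B-A'\|^2=\|A-A'\|^2+\|B-B'\|^2+2\langle B-A,B'-A'\rangle. \tag{2.1}$$

Let $\omega:[0,\infty)\to(0,\infty)$ be convex with $\omega(t)\to0$. It is then strictly decreasing. For $t>0$, put
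$$\delta(t)=-\omega'_+(t)>0,\qquad a(t)=\omega(t)+t\delta(t).$$
We call $\omega$ *doubling* if $\omega(2t)\ge c\,\omega(t)$ for some $c>0$ and all $t$.

**Lemma 2.2** *For all $s\ge0$ one has $a(t)-\delta(t)s\le\omega(s)$, with equality at $s=t$. Moreover, $a(t)\to0$ and $\delta(t)\to0$ as $t\to\infty$. If $\omega$ is doubling and $K\ge1$, then $\omega(Kt)\ge(1-2(K-1)/c)\,\omega(t)$.*

*Proof* The first assertion describes the supporting line at $t$. Taking $s=t/2$ gives $t\delta(t)\le2\omega(t/2)$, which yields the limits. Taking $s=Kt$ then gives the last assertion. □

## 3 Main results

In this section the following conventions are in force:

- $\omega:[0,\infty)\to(0,\infty)$ is convex and tends to zero.
- $\rho$ is the Hilbertian metric induced by the change of variables $\Phi$.

We begin with a single power of $S$.

**Theorem 3.1**

(i) *Suppose that $S:C\to C$ satisfies $r(m)\le\omega(m)$ for all $m\geq 1$. For any positive integers $n$ and $K$, there is a change of variables of distortion at most $\sqrt K\,e^{\omega(n)}$ with $r_\Phi(n)\le\omega(Kn)/K$.*

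(ii) *There is a mapping $S:\mathbf R^2\to C=[-1,1]^2$ with $\|Su\|\le\|u\|/2$ and $r(n)=\omega(n)$ for all $n\geq1$, such that every change of variables on $C$ of distortion $D$ satisfies*
$$r_\Phi(n)\ge\frac{\omega(D^2n)}{D^2}\qquad\forall n\ge1. \tag{3.1}$$

*Proof* For (i), put $\sigma=\omega(Kn)/K$ and $\Phi u=(e^{-j\sigma}S^{jn}u)_{0\le j<K}$. The bound on the distortion is immediate. Since $e^{-K\sigma}S^{Kn}$ is nonexpansive,
$$\rho(S^nu,S^nv)^2=e^{2\sigma}\sum_{j=1}^{K}e^{-2j\sigma}\|S^{jn}u-S^{jn}v\|^2\le e^{2\sigma}\rho(u,v)^2.$$
We prove (ii) in three steps.

*Step 1. We define $S(x,y)=\gamma(x)$ for a suitable curve $\gamma=(g,k)$.* Put $p_m=(e^{-\omega(0)}/8)^m$ for $m\geq1$. Let $J_m$ be an interval with left endpoint $p_m$ and length at most $p_m$, to be specified below. Set $\gamma=(p_{m+1},0)$ at both ends of $J_m$. Let $\gamma$ be affine on the gaps between these intervals, zero on $(-\infty,0]$, and constant to the right of $J_1$. On the gaps its speed is at most $e^{-\omega(0)}/4$.

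Enumerate the pairs $(t,M)$, where $t>0$ is rational and $M$ is a positive integer. Give each pair a block of $M+1$ consecutive intervals $J_m$, and call them $I_0,\dots,I_M$ from left to right. For this block, put
$$a=a(t),\qquad \delta=\delta(t),\qquad q=e^{-\delta},\qquad h^2=e^{2a}-1.$$
Let $I_j$ consist of $4^j$ *pieces* of length $\lambda_j=\lambda(2q)^{-j}$. On each piece draw the rhombus that has the piece as its horizontal diagonal and has a vertical diagonal of length $h\lambda_j$. Choose $\lambda$ so small that, for each $J_m$ in the block, the length of $J_m$ and the heights of its rhombi are at most $p_m$.

On $I_0$, let $\gamma$ be constant. On $I_{j+1}$, let it run at constant speed along the upper sides of the rhombi on $I_j$ and return along their lower sides. Thus each piece of $I_{j+1}$ is mapped onto one side, and on $I_{j+1}$ we have $|g'|=q$ and $\|\gamma'\|=q\sqrt{1+h^2}$. The choice of $p_m$ and $\lambda$ gives $S(\mathbf R^2)\subset C$ and $\|\gamma(x)\|\le|x|/2$.

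*Step 2. We show that $r(n)\le\omega(n)$.* We have $S^n(x,y)=\gamma(g^{n-1}(x))$. This curve is continuous, constant for $x\le0$, and locally piecewise affine for $x>0$. So it suffices to bound its speed. Note that $|g'|\le1$ and $\|\gamma'\|\le e^{\omega(0)}$ wherever the derivatives exist.

If one of the points $x,g(x),\dots,g^{n-1}(x)$ lies in a gap, or in an interval where $\gamma$ is constant, then the speed is at most 1. Otherwise all these points lie in intervals $I_j$, $j\ge1$, of one block. The speed is then $q^n\sqrt{1+h^2}=e^{a-\delta n}\le e^{\omega(n)}$.

*Step 3. We prove (3.1).* In a given block, let $E_j\le D^2$ be the largest value of $\rho(u,v)^2/\lambda_j^2$, where $u,v$ are the endpoints of a piece of $I_j$. Take the rhombus on a maximizing piece. By Lemma 2.1, one of its sides has squared $\rho$-distance at least $\lambda_j^2(E_j+h^2)/4$ between its endpoints.

For each $i$, the function $g$ maps the first half of $I_{i+1}$ affinely onto $I_i$, and the preimage of a piece there consists of two pieces. Hence, if $j+n\le M$, this side is the affine image under $S^n$ of an interval in $I_{j+n}$ that has length $q^{-n}\lambda_j/2$ and is a union of pieces. The triangle inequality gives
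$$E_{j+n}\ge\mu(E_j+h^2),\qquad \mu=q^{2n}e^{-2r_\Phi(n)}.$$
Since $M$ is arbitrary, $D^2\ge h^2(\mu+\mu^2+\cdots)$. By Bernoulli's inequality,
$$\mu^{-1}\ge1+h^2/D^2\ge e^{2a/D^2}.$$
That is, $r_\Phi(n)\ge(a(t)-\delta(t)D^2n)/D^2$. Letting $t\to D^2n$ proves (3.1). For $\Phi=I$, it also gives $r(n)=\omega(n)$. □

In this proof the vertical diagonals were bounded below only by their Euclidean length, and this accounts for the factor $D^2$. To remove it, we force the vertical diagonals to be stretched too, by applying a faster copy of the same mechanism to them.

A *chain* in $\mathbf R^j$ is a finite sequence $f_1,\dots,f_T$ of self-mappings of $\mathbf R^j$. Write $f_{s,t}=f_t\circ\cdots\circ f_{s+1}$ for $0\le s\le t\le T$, with $f_{s,s}=I$.

**Construction 3.1** *Initialization*: Given $K>1$, put $\beta=K^{1/6}$. In $\mathbf R^1$, take the empty chain and the integer $R=1$.

*Recursive steps*: Suppose that a chain $f_1,\dots,f_T$ in $\mathbf R^j$ and an integer $R$ are given, with $\operatorname{Lip}f_{s,t}<\beta$ for all $s\le t$. Write the points of $\mathbf R^{j+1}$ as $(y,x)\in\mathbf R^j\times\mathbf R$.

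*Step 1.* Choose an integer $n>T$, called the *period*, so large that $a=a(Kn)$ and $q=e^{-\delta(Kn)}$ satisfy
$$e^a<\beta,\qquad \operatorname{Lip}f_{s,t}\le\beta q^T\quad(0\le s\le t\le T). \tag{3.2}$$
By Lemma 2.2, every sufficiently large $n$ will do. Put $h^2=(e^{2a}-1)/\beta^2$ and $\mu=e^{-2a/K}$. Since
$$h^2\sum_{i\ge1}\mu^i=\frac{e^{2a}-1}{\beta^2(e^{2a/K}-1)}\ge K^{2/3},$$
there is a least integer $M$ with
$$h^2(\mu+\dots+\mu^{M-1})\ge K^{1/2}. \tag{3.3}$$

*Step 2.* For $0\le m\le M$, put $\lambda_m=(2q^n)^m$ and $R_m=(4R)^{M-m}$. For $m\ge1$, join the midpoints of the sides of each rectangle
$$\bigl([c,c+1]\,h\lambda_me_j\bigr)\times\bigl([b,b+1]\,\lambda_m\bigr),\qquad 0\le c<R,\quad 0\le b<R_m,$$
where $b,c$ are integers. We call the resulting rhombi the *$m$th grid*. Their $4RR_m=R_{m-1}$ sides form a connected graph with even degrees, so we may fix an Euler circuit.

Let $\gamma_m:\mathbf R\to\mathbf R^{j+1}$ run along this circuit at constant speed, starting at parameter 0 and spending a parameter interval of length $\lambda_m/(2q)$ on each side. Let it be constant before and after. Its $x$-component is $q$-Lipschitz and its $y$-component is $qh$-Lipschitz.

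*Step 3.* The new chain consists of $M$ rounds of $n$ mappings each. The $t$th mapping of round $m$ is
$$(y,x)\mapsto\begin{cases}\bigl(h\lambda_{m-1}f_t(y/(h\lambda_{m-1})),\ qx\bigr),&1\le t\le T,\\ (0,\ qx),&T<t<n,\\ \gamma_m(x),&t=n.\end{cases}$$
The new integer is $R_0$.

For fixed $K$, a chain is determined by its periods, so there are only countably many chains. The next lemma shows that the recursion can always be continued.

**Lemma 3.1** *Every chain from Construction 3.1 satisfies $\operatorname{Lip}f_{s,t}\le e^{\omega(t-s)}$ and $\operatorname{Lip}f_{s,t}<\beta$.*

*Proof* We use induction on $j$, the case $j=1$ being trivial. Consider $t$ consecutive mappings of the new chain.

If none of them ends a round, their composition is $(y,x)\mapsto(F(y),q^tx)$, where $F$ is constant or a rescaled $f_{s,s+t}$. Both bounds are then inherited.

Otherwise the composition depends only on $x$, and its last component is $q^t$-Lipschitz. Suppose that the last end of a round occurs at the $t'$th mapping. Just after it, the $y$-component is an $hq^{t'}$-Lipschitz function of $x$. The remaining mappings act on $y$ as a constant or as a rescaled $f_{0,t-t'}$. By (3.2), they do so with Lipschitz constant at most $\beta q^{t-t'}$. The whole composition therefore has Lipschitz constant at most
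$$q^t\sqrt{1+h^2\beta^2}=e^{a(Kn)-\delta(Kn)t}.$$
Both bounds follow from Lemma 2.2 and (3.2). □

Suppose that a cube $[0,L]^j$ is invariant under every mapping of a chain. Call Hilbertian metrics $\rho_0,\dots,\rho_T$ on this cube *admissible* if they dominate the Euclidean metric and
$$\rho_t(f_{s,t}u,f_{s,t}v)\le e^{\omega(Kn)/K}\rho_s(u,v) \tag{3.4}$$
whenever $n=t-s$ is one of the $j-1$ periods used to build the chain.

**Lemma 3.2** *Take a chain in $\mathbf R^j$ from Construction 3.1, with its integer $R$. For all large $L$, the cube $[0,L]^j$ is invariant, and all admissible metrics on it satisfy*
$$\frac1R\sum_{c=0}^{R-1}\rho_0\bigl(ce_j,(c+1)e_j\bigr)^2\ge K^{(j-1)/2}. \tag{3.5}$$

*Proof* The case $j=1$ is clear. Assume the assertion for $j$, and put $V=K^{(j-1)/2}$. Take $L$ so large that $[0,L]^{j+1}$ contains all the grids, $L\ge R_m\lambda_m$, and the assertion for $j$ applies to the cubes of side $L/(h\lambda_m)$, for every $m$. Then $[0,L]^{j+1}$ is invariant under the new chain. Given admissible metrics on it, put
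$$E_m=\frac1{R_m\lambda_m^2}\sum_{b=0}^{R_m-1}\ \inf_{y\in[0,L]^j}\rho_{mn}\bigl((y,b\lambda_m),(y,(b+1)\lambda_m)\bigr)^2.$$

Fix $1\le m\le M-1$, and measure the $m$th grid with $\rho_{mn}$. The diagonals in the $x$-direction have mean square at least $\lambda_m^2E_m$.

For the other diagonals, fix $x=(b+\tfrac12)\lambda_m$ and consider the metrics
$$\tilde\rho_t(y,y')=\frac{\rho_{mn+t}\bigl((h\lambda_my,q^tx),(h\lambda_my',q^tx)\bigr)}{h\lambda_m},\qquad0\le t\le T.$$
By the definition of round $m+1$, they are admissible for the old chain. So the induction hypothesis shows that these diagonals have mean square at least $h^2\lambda_m^2V$. By Lemma 2.1, the sides of the grid have mean square at least $\lambda_m^2(E_m+h^2V)/4$.

Round $m$ as a whole is the mapping $(y,x)\mapsto\gamma_m(q^{n-1}x)$, and $q^{n-1}\lambda_{m-1}=\lambda_m/(2q)$. For every $y$, it therefore sends the $b$th pair in the definition of $E_{m-1}$ to the endpoints of the $b$th side of the circuit. Hence (3.4) gives
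$$e^{2\omega(Kn)/K}\lambda_{m-1}^2E_{m-1}\ge\tfrac14\lambda_m^2(E_m+h^2V).$$
Now $\lambda_m=2q^n\lambda_{m-1}$ and $\omega(Kn)/K+n\delta(Kn)=a/K$. So the last inequality reads
$$E_{m-1}\ge\mu(E_m+h^2V).$$
Iterating and using (3.3), we obtain $E_0\ge K^{1/2}V$. Since $\lambda_0=1$, the choice $y=0$ yields (3.5) for $j+1$. □

**Theorem 3.2** *There are a compact convex set $C\subset\ell_2$ and a mapping $S:C\to C$ with the following properties.*

(i) *One has $r(n)=\omega(n)$ for all $n\geq1$, and $S^n$ converges uniformly to a constant.*

(ii) *For every bi-Lipschitz change of variables $\Phi$ and every $K>1$, inequality (1.3) holds.*

(iii) *If $\omega$ is doubling, then $\liminf_{n\to\infty}r_\Phi(n)/\omega(n)\ge1$ for every bi-Lipschitz $\Phi$.*

*Proof* *Step 1. We assemble $S$ and prove (i).* For each rational $K>1$ and each chain from Construction 3.1, fix $L$ as in Lemma 3.2. Form a *block* consisting of $T+1$ copies of $[0,\varepsilon L]^j$, on which
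$$(x_0,\dots,x_T)\mapsto\bigl(0,\ \varepsilon f_1(x_0/\varepsilon),\ \dots,\ \varepsilon f_T(x_{T-1}/\varepsilon)\bigr).$$
There are countably many blocks. Choose their scales $\varepsilon>0$ so that their squared diameters are summable.

Let $C$ be the orthogonal product of these blocks and of the square in Theorem 3.1(ii), and let $S$ act on each factor separately. Then $C$ is a compact convex subset of $\ell_2$. Lemma 3.1 and Theorem 3.1(ii) give $r(n)=\omega(n)$. On each block some power of $S$ is constant, and on the square the powers tend to zero uniformly. Hence $S^n$ converges uniformly to a fixed point $x^*$.

*Step 2. We prove (ii) and (iii).* Let $\Phi$ have distortion $D$, and suppose that
$$\mathcal N=\{n: r_\Phi(n)\le\omega(Kn)/K\}$$
is infinite. Decreasing $K$ enlarges this set, so we may take $K$ rational. Given any $j$, we can run Construction 3.1 up to dimension $j$ with all periods in $\mathcal N$.

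In the corresponding block, let $\iota_t(u)$ be the point obtained from $x^*$ by replacing its $t$th entry with $\varepsilon u$. Then $S^{t-s}\iota_s=\iota_tf_{s,t}$. Consequently the metrics
$$\rho_t(u,v)=\varepsilon^{-1}\rho(\iota_tu,\iota_tv)$$
are admissible. They are also at most $D$ times the Euclidean metric, so Lemma 3.2 gives $K^{(j-1)/2}\le D^2$. This fails for large $j$, which proves (ii).

Assertion (iii) follows from (ii) and Lemma 2.2 by letting $K\downarrow1$. □

Next we allow all uniform embeddings. Here a constant factor must be conceded. Indeed, by Proposition 2.1 there is a uniform embedding with $\rho(u,v)=\|u-v\|^s$, and it gives $r_\Phi=sr$.

**Theorem 3.3** *There is a self-mapping $S$ of the closed unit ball of $\ell_2$, with $r(n)\le\omega(n)$ for all $n\geq1$, such that every uniform embedding $\Phi$ admits a constant $K\geq1$ with*
$$r_\Phi(n)\ge\omega(Kn)/K\qquad\forall n\ge1.$$

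*Proof* *Step 1. We define one block for each pair of positive integers $p,n$ with $p^2\ge\omega(0)$.* Put
$$G=\Bigl\lceil\frac{p}{\sqrt{\omega(12p^2n)}}\Bigr\rceil,\qquad h=\frac pG,\qquad q=e^{-1/(12nG^2)},\qquad M=8G^2,\qquad \nu=pG^2.$$
Then $q^{-nM}<2$, and
$$\tfrac14\,\omega(12p^2n)\le h^2\le\omega(12p^2n). \tag{3.6}$$

Take the alphabet $\mathcal A=\{0,\dots,G-1\}\times\{0,1\}^\nu$. For $\alpha=(b,\sigma)\in\mathcal A$ and $v\in\mathbf R^\nu$, let
$$k_\alpha(v)=\frac b{4G}+\min\Bigl\{\frac1{4G},\ h\|(\sigma_iv_i)_i\|\Bigr\}.$$
This function is $h$-Lipschitz and takes values in $[0,1/4]$. For $x\in\mathbf R^{\mathcal A}$, define $F(0,v)=0$ and otherwise
$$F(x,v)=\|x\|\exp\Bigl(\mathrm i\sum_\alpha\frac{x_\alpha^2}{\|x\|^2}k_\alpha(v)\Bigr)\in\mathbf C.$$

Let $W$ be the set of words over $\mathcal A$ of length at most $nM$. On the unit ball of the real Hilbert space $\mathbf C^W\oplus\mathbf R^\nu$, define
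$$S(z,v)=q(z',v),\qquad z'_w=F\bigl((|z_{\alpha w}|)_{\alpha\in\mathcal A},v\bigr),$$
with $z'_w=0$ for words of maximal length. Clearly $\|Su\|\le\|u\|$. The orthogonal sum of all blocks therefore defines a self-mapping $S$ of the unit ball of $\ell_2$.

*Step 2. We show that $r(t)\le\omega(t)$ for integers $t\geq1$.* It suffices to treat one block. Let $x=s\xi$ and $x'=s'\xi'$, with $s,s'\ge0$ and $\xi,\xi'$ unit vectors. The phases in $F(x,v)$ and $F(x',v')$ differ by at most $\frac12\|\xi-\xi'\|+h\|v-v'\|$. Since $\|x-x'\|^2=(s-s')^2+ss'\|\xi-\xi'\|^2$, we get
$$|F(x,v)-F(x',v')|^2\le\|x-x'\|^2+2h^2ss'\|v-v'\|^2.$$
Put $\pi(z,v)=((|z_w|)_w,v)$, which is nonexpansive. Summing over $w$, and using the Cauchy–Schwarz inequality on the unit ball, gives
$$\|Su-Su'\|\le q\sqrt{1+2h^2}\,\|\pi u-\pi u'\|.$$
Also $\|\pi Su-\pi Su'\|\le q\|\pi u-\pi u'\|$, because $|F(x,v)|=\|x\|$. Hence
$$\log\operatorname{Lip}(S^t)\le h^2+t\log q=h^2\Bigl(1-\frac t{12p^2n}\Bigr).$$
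By (3.6), this is at most $\omega(t)$.

*Step 3. We prove the lower bound.* The range of $\Phi$ is bounded, so assume that its diameter is at most 1. Choose $c>0$ such that $\rho(u,u')\ge3c$ whenever $\|u-u'\|\ge1/20$. Then choose $p\ge\max\{2/c^2,\sqrt{\omega(0)}\}$ such that $\rho(u,u')\le c$ whenever $\|u-u'\|\le1/p$.

Fix $n$, and work in the block $(p,n)$. For $y\in Y=\{b/(4G):b=0,\dots,G\}$ and $1\le i\le\nu$, put
$$u(w,y,i)=\tfrac14q^{-|w|}\bigl(e^{\mathrm iy}e_w,\ e_i/p\bigr).$$
These points lie in the unit ball. For $\alpha=(b,\sigma)$ and every $y$,
$$S\,u(\alpha w,y,i)=u\Bigl(w,\frac{b+\sigma_i}{4G},i\Bigr). \tag{3.7}$$
Define
$$E(w)=\min_{y\in Y}\ \nu^{-2}\sum_{i\ne i'}\rho\bigl(u(w,y,i),u(w,y,i')\bigr)^2.$$
The points in each term are within $1/p$ of each other, so $0\le E(w)\le c^2$.

Fix $w$, and let $m(y)$ be the mean of the vectors $\Phi u(w,y,i)$ over $i$. It lies within $c$ of $\Phi u(w,y,1)$. Since $\|u(w,\frac14,1)-u(w,0,1)\|>1/20$, we have $\|m(\frac14)-m(0)\|\ge c$. So for some $b$, the vectors
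$$\Delta_i=\Phi u\Bigl(w,\frac{b+1}{4G},i\Bigr)-\Phi u\Bigl(w,\frac b{4G},i\Bigr)$$
have a mean of norm at least $c/G$.

Choose $\sigma\in\{0,1\}^\nu$ uniformly at random, and let $U_i$ be the right side of (3.7). By (2.1), the expectation of $\nu^{-2}\sum_{i\ne i'}\rho(U_i,U_{i'})^2$ is at least
$$E(w)+\frac1{2\nu^2}\sum_{i\ne i'}\langle\Delta_i,\Delta_{i'}\rangle\ \ge\ E(w)+\frac12\Bigl(\frac{c^2}{G^2}-\frac1\nu\Bigr)\ \ge\ E(w)+\frac{c^2}{4G^2}.$$
Fix a $\sigma$ attaining at least this value, and put $\alpha=(b,\sigma)$.

If $|w|\le n(M-1)$, take any word $w'$ of length $|w|+n$ ending in $\alpha w$. By (3.7), $S^nu(w',y,i)=U_i$ for every $y$. Therefore
$$e^{2r_\Phi(n)}E(w')\ge E(w)+\frac{c^2}{4G^2}.$$
Suppose that $e^{2r_\Phi(n)}\le1+1/(9G^2)$. Then $E(w')\ge E(w)+5c^2/(36G^2)$. Starting from the empty word, $M=8G^2$ repetitions give a value of $E$ above $c^2$, which is impossible. Hence, by (3.6),
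$$r_\Phi(n)>\frac12\log\Bigl(1+\frac1{9G^2}\Bigr)\ge\frac1{20G^2}\ge\frac{\omega(12p^2n)}{80p^2}.$$
The assertion holds with $K=80p^2$. □

The last theorem shows that uniformity cannot be dropped from Theorem 3.3, and that the plane cannot be replaced by the line in Theorem 3.1(ii).

**Theorem 3.4** *Let $H$ be separable, and let $S:C\to C$ be asymptotically nonexpansive. Then there is a change of variables $\Phi$, a homeomorphism onto its range, such that $\Phi S\Phi^{-1}$ is nonexpansive. If $H=\mathbf R$, then $\Phi$ can be taken bi-Lipschitz.*

*Proof* Put $L=\sup_{n\ge0}\operatorname{Lip}(S^n)$. We may assume that $C$ is not a single point.

*Step 1. We construct $\Phi$.* By (1.1), $\limsup_n\|S^nu-S^nv\|\le\|S^mu-S^mv\|$ for every $m\ge0$. Hence
$$d(u,v)=\lim_n\|S^nu-S^nv\|$$
exists, is $S$-invariant, and is at most $\|u-v\|$. By Proposition 2.1, it is induced by a mapping $\Phi_0$ into a Hilbert space.

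For $z\in C$, let $O(z)=\{S^nz:n\ge0\}$, and put
$$\nu_z(u)=\sup_{n\ge0}\operatorname{dist}(S^nu,O(z)),\qquad \nu_z^\infty(u)=\limsup_{n\to\infty}\operatorname{dist}(S^nu,O(z)).$$
Then $\nu_z(u)$ is $L$-Lipschitz in each of $u$ and $z$, and $\nu_z(S^tu)$ decreases to $\nu_z^\infty(u)$. Also $|\nu_z^\infty(u)-\nu_z^\infty(v)|\le d(u,v)$. Define
$$\Psi_z(u)=\Bigl(\sqrt{\nu_z(S^tu)-\nu_z(S^{t+1}u)}\Bigr)_{t\ge0}\in\ell_2.$$
Its coordinates are continuous, and so is $\|\Psi_z(u)\|^2=\nu_z(u)-\nu_z^\infty(u)\le\operatorname{diam}C$. Thus $\Psi_z$ is norm continuous. Moreover, $\Psi_z(Su)$ is the backward shift of $\Psi_z(u)$, as in Rota's model [17].

Take a dense sequence $\{z_i\}$ in $C$, and put $\Phi=\Phi_0\oplus\bigoplus_i2^{-i}\Psi_{z_i}$. This mapping is continuous, and $\rho(Su,Sv)\le\rho(u,v)$.

*Step 2. We show that $\Phi u_k\to\Phi u$ implies $u_k\to u$.* We have $d(u_k,u)\to0$ and $\|\Psi_{z_i}(u_k)\|\to\|\Psi_{z_i}(u)\|$. Hence $\nu_z(u_k)\to\nu_z(u)$ for $z=z_i$, and then for all $z\in C$. Taking $z=u$, we find $m_k\ge0$ with $\|u_k-S^{m_k}u\|\to0$. It follows that $d(S^{m_k}u,u)\to0$.

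If $m_k=0$ eventually, we are done. Otherwise, along the indices with $m_k\ge1$,
$$\nu_{Su}(u_k)\le L\|u_k-S^{m_k}u\|\to0,$$
so $\nu_{Su}(u)=0$. Then $S^{t_i}u\to u$ for some $t_i\to\infty$, whence $d(S^mu,u)=\|S^mu-u\|$ for all $m$. Thus $S^{m_k}u\to u$, and again $u_k\to u$.

*Step 3. We treat $H=\mathbf R$.* Let $m(u,v)=\sup_{n\ge0}|S^nu-S^nv|$, and let $\Phi u$ be the $m$-length of $[\min C,u]$. Then $|u-v|\le|\Phi u-\Phi v|\le L|u-v|$. By the intermediate value theorem, every partition of the segment from $Su$ to $Sv$ is the image under $S$ of a monotone sequence of points between $u$ and $v$. Since $S$ is nonexpansive for $m$, we obtain $|\Phi Su-\Phi Sv|\le|\Phi u-\Phi v|$. □

*Remark 3.1* These results relate to earlier work as follows.

(i) The examples in [6–9] rule out linear changes of variables that would produce a contraction or a small power bound. Theorem 3.2 prescribes an arbitrary convex rate, admits all nonlinear bi-Lipschitz changes of variables, and bounds the new rate from below at every large $n$. Our mappings are nonlinear, so this makes no assertion about linear operators.

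(ii) For doubling $\omega$, Lemma 2.2 shows that the two bounds in Theorem 3.1 are asymptotically equal when $D=\sqrt K e^{\omega(n)}$ and $n\to\infty$. Thus any single power can be improved by a large factor. Theorem 3.2 shows that, in general, one change of variables cannot achieve any fixed factor at infinitely many powers.

(iii) In comparison with [10, 11], Theorem 3.4 requires neither compactness nor convergence of the orbits, and it concludes nonexpansiveness rather than contraction.

We do not know whether a mapping as in Theorem 3.2 exists in finite dimensions. We also have not treated changes of variables into general uniformly convex spaces.

## 4 Applications

We return to the data of the example in [1], namely $\alpha_n=1/(3(n+1))$ and $\theta_n=(5/6)^n$. Write
$$\theta_n^\Phi=\operatorname{Lip}(\Phi S^n\Phi^{-1})-1,$$
so that $\theta_n^\Phi\ge r_\Phi(n)$. Each mapping constructed above extends to a mapping $H\to C$, as required in [1], by composition with the metric projection $P_C$. This does not change the Lipschitz constants of its powers.

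First take the convex function $\omega(t)=\log(1+(5/6)^t)$. The planar mapping of Theorem 3.1(ii) has $\operatorname{Lip}(S^n)=1+(5/6)^n$ exactly. Its powers converge uniformly, so both conditions in (1.2) hold. Yet no bi-Lipschitz change of variables makes any of its powers nonexpansive. For the mapping of Theorem 3.2, the number $5/6$ itself cannot be lowered, since (1.3) gives
$$\liminf_{n\to\infty}(\theta_n^\Phi)^{1/n}\ge5/6$$
for every bi-Lipschitz $\Phi$.

Next let $\lambda>0$, and take the convex doubling function
$$\omega(t)=\log\Bigl(1+\frac{\lambda}{3(t+1)}\Bigr).$$
The mapping of Theorem 3.2 has $\operatorname{Lip}(S^n)=1+\lambda\alpha_n$ and satisfies the second condition in (1.2). By Theorem 3.2(iii),
$$\liminf_{n\to\infty}\theta_n^\Phi/\alpha_n\ge\lambda$$
for every bi-Lipschitz $\Phi$. So for these step sizes, such a change of variables cannot supply the first condition in (1.2). It cannot even lower the limit of the quotient.

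Finally, let $\omega$ be any positive convex function tending to zero with $\sum\omega(n)=\infty$. Then $\sum\omega(Kn)=\infty$ for every $K\geq1$. By Theorem 3.1(ii), Schu's condition $\sum\theta_n<\infty$ cannot in general be reached by a bi-Lipschitz change of variables, even in the plane. By Theorem 3.3, in $\ell_2$ it cannot in general be reached by any uniform embedding.

## References

1. Ceng, L.C., Yao, J.C., Shehu, Y.: On Mann implicit composite subgradient extragradient methods for general systems of variational inequalities with hierarchical variational inequality constraints. J. Inequal. Appl. **2022**, 78 (2022)
2. Goebel, K., Kirk, W.A.: A fixed point theorem for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **35**, 171–174 (1972)
3. Schu, J.: Iterative construction of fixed points of asymptotically nonexpansive mappings. J. Math. Anal. Appl. **158**, 407–413 (1991)
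4. Goebel, K., Kirk, W.A.: A fixed point theorem for transformations whose iterates have uniform Lipschitz constant. Stud. Math. **47**, 135–140 (1973)
5. Halmos, P.R.: Ten problems in Hilbert space. Bull. Am. Math. Soc. **76**, 887–933 (1970)
6. Foguel, S.R.: A counterexample to a problem of Sz.-Nagy. Proc. Am. Math. Soc. **15**, 788–790 (1964)
7. Kalton, N.J., Le Merdy, C.: Solution of a problem of Peller concerning similarity. J. Oper. Theory **47**, 379–387 (2002)
8. Badea, C.: Operators near completely polynomially dominated ones and similarity problems. J. Oper. Theory **49**, 3–23 (2003)
9. Chalmoukis, N., Tsikalas, G., Yakubovich, D.: Operators with small Kreiss constants. arXiv:2512.10025 (2025)
10. Janos, L.: A converse of Banach's contraction theorem. Proc. Am. Math. Soc. **18**, 287–289 (1967)
11. Edelstein, M.: On the representation of mappings of compact metrizable spaces as restrictions of linear transformations. Can. J. Math. **22**, 372–375 (1970)
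12. Laakso, T.J.: Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbf R^n$. Bull. Lond. Math. Soc. **34**, 667–676 (2002)
13. Newman, I., Rabinovich, Y.: A lower bound on the distortion of embedding planar metrics into Euclidean space. Discrete Comput. Geom. **29**, 77–81 (2003)
14. Enflo, P.: On a problem of Smirnov. Ark. Mat. **8**, 107–109 (1969)
15. Ando, T., Shih, M.H.: Simultaneous contractibility. SIAM J. Matrix Anal. Appl. **19**, 487–498 (1998)
16. Schoenberg, I.J.: Metric spaces and positive definite functions. Trans. Am. Math. Soc. **44**, 522–536 (1938)
17. Rota, G.C.: On models for linear operators. Commun. Pure Appl. Math. **13**, 469–472 (1960)
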